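# Lower Bounds on the Size of Exact Network Formulations for Finite Production Rate Assembly Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roundy and Sun solve the lot sizing relaxation of a finite production rate assembly system by rewriting it as a network with one node per route. We study how small such a network can be if it is exact and independent of the setup costs. When all route holding costs are positive, some systems with $n$ facilities need $n^2/4$ nodes, and every series system needs $\Omega(n\log^2 n)$ nodes and arcs in total. For holding costs of product form with bounded integer factors, the series bound is attained, and we determine the smallest size for every assembly tree within a factor $O(\log\log n)$.

---

In “An Improved Algorithm for Finding Optimal Lot Sizing Policies for Finite Production Rate Assembly Systems” [11] (1994), Roundy and Sun lowered the $O(n^5)$ running time of Atkins, Queyranne and Sun [1] (1992) to $O(n^3\log n)$. Their gain comes from a change of formulation. They give each route its own variable and link the variables by order constraints, so that the network algorithm of Roundy [10] (1990) applies. The network can have $\Theta(n^2)$ nodes.

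We ask how much a better network could save. We allow arbitrary auxiliary nodes, arbitrary arcs and node costs of either sign. The network must represent the holding cost exactly and must not depend on the setup costs. Assuming that all route holding costs are positive, we prove the following.

1. The number of nodes is at least the total length of the routes from the leaves to the end facility. If every facility other than a leaf has two or more predecessors, the route network of [11] has fewer than twice the minimum number of nodes.
2. A series system needs size $\Omega(n\log^2 n)$, where size counts nodes and arcs.
3. For product costs with bounded integer factors, these bounds and an intermediate one are nearly sharp. The smallest size is $\Theta(n\log^2 n)$ for a series system. It is determined within a factor $O(\log\log n)$ for each tree, and within a constant factor in the worst case over trees of given size, depth and number of leaves.

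The lower bounds limit every method that writes down such a network. They do not apply to algorithms that avoid doing so, or to approximate formulations.

We know of no earlier lower bounds on formulation size for this model. For other functions, the size of networks that preserve terminal cuts has been bounded by Krauthgamer and Rika [7] (2012), Khan, Raghavendra, Tetali and Végh [5] (2012), and He, Li and Wahlström [4] (2020). Our comparison of path lengths with congestion goes back to the $\Omega(n\log n)$ bound of Pippenger and Valiant [9] (1976) for shifting graphs. The additional difficulty here is that one node can serve routes of many different lengths. The construction showing that our bounds are sharp adapts Goemans's use of comparator networks [3] (2015).

We first define network formulations and describe their optimal closed sets. We then prove the lower bounds and give the construction. An example at the end compares the results with the network of [11].

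Our notation follows [11]. The system is a tree $G(N,A)$ on $n$ facilities. Facility 1 makes the end product, $s(i)$ is the successor of $i$, and $L$ is the set of leaves. The *route* $\langle i,j\rangle$ is the set of facilities on the path from $i$ downstream to $j$, where $i=j$ is allowed. The set of all routes is $R$.

The *depth* of $i$ is $d_i=|\langle i,1\rangle|$, and $D=\max_i d_i$. The *height* $t_i$ is the largest number of facilities on a route ending at $i$. An *antichain* is a set of facilities none of which is upstream of another. Logarithms are to base 2. The relaxation is

$$
\text{Problem }(RP):\quad \min_{Q>0}\ \sum_{i\in N}\frac{K_i\pi_0}{Q_i}+\Phi(Q),
\qquad
\Phi(Q)=\sum_{\langle i,j\rangle\in R}H_{ij}\max_{k\in\langle i,j\rangle}Q_k .
$$

Here $Q_i$ is a lot size, $K_i$ a setup cost, $\pi_0$ the demand rate and $H_{ij}$ a route holding cost. **We assume throughout that $H_{ij}>0$ for every route.**

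We speak of *$B$-bit product costs* if, up to a common scale factor, $H_{ij}=h_i\delta_j$ with positive integers $h_i,\delta_j<2^B$. They are *bounded* if $B$ is a constant.

The product form arises when the production rates $\pi_i$ decrease toward the demand rate $\pi_{s(1)}=\pi_0$. If power-of-two lots start as late as possible, facility $i$ runs ahead of demand by an average time of $\frac12\sum_{j\in\langle i,1\rangle}(1/\pi_{s(j)}-1/\pi_j)\max_{k\in\langle i,j\rangle}Q_k$. Thus $h_i$ is the echelon holding cost and $\delta_j=\frac{\pi_0}{2}(1/\pi_{s(j)}-1/\pi_j)$. Our lower bounds do not use the product form.

**Definition (Network Formulation).** A network formulation is a directed graph $(V,E)$ with $N\subseteq V$ and real node costs $c_v$ such that, for every $Q\ge0$,

$$
\Phi(Q)=\min\Big\{\sum_{v\in V}c_vq_v:\ q\ge0,\ \ q_u\ge q_v\ \ \forall (u,v)\in E,\ \ q_i=Q_i\ \ \forall i\in N\Big\}. \tag{1}
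$$

Its *size* is $|V|+|E|$. The nodes in $N$ are its *terminals*.

Four observations indicate the scope of the definition.

1. Both networks of [11] are network formulations. The route network $G(N_1,A_1)$ has $|R|=\sum_i d_i$ nodes, and the product network $G(N_2,A_2)$ has $nD$ nodes.

2. Minimum cut networks are covered up to a constant factor in size. A term $\theta\max(q_u-q_v,0)$ with $\theta\ge0$ is obtained by adding a node of cost $\theta$ with arcs to $u$ and $v$, and subtracting $\theta$ from $c_v$. Picard [8] (1976) gives the reduction in the other direction.

3. At most a constant factor is saved by requiring only that the network problem and $(RP)$ have equal optimal values for all $K>0$. To see this, let $\Psi(Q)$ be the minimum in (1) with $q_i\ge Q_i$ in place of $q_i=Q_i$. Then $\Psi$ is finite, convex and nondecreasing. As functions of $x=(1/Q_i)_{i\in N}$, both $\Psi$ and $\Phi$ are convex and nonincreasing. Any such function $g$ satisfies
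$$g(x)=\sup_{K>0}\Big[\inf_{y>0}\big(K\cdot y+g(y)\big)-K\cdot x\Big].$$
Equal optimal values therefore force $\Psi=\Phi$. Adding an arc from each old terminal to a new terminal gives (1).

4. Every formulation of size $M$ yields a *subcubic* one, in which each node meets at most three arcs, with at most $2M$ nodes. Replace each node of degree $k>3$ by a directed cycle of $k$ copies, each carrying one original arc. One copy keeps the cost and the terminal status.

For $U\subseteq N$, let $e(U)$ be the sum of $H_{ij}$ over the routes contained in $U$. For $X\subseteq V$, let $c(X)=\sum_{v\in X}c_v$. Parts (b) and (c) of the first lemma use the standard lattice argument of Topkis [12] (1978).

**Lemma 1 (Optimal Closed Sets).** *In any network formulation there are a constant $c_0$ and sets $X(U)\subseteq V$, for $U\subseteq N$, with $X(U)\cap N=U$ and the following properties.*

*(a) $c(X(U))=e(U)+c_0$.*

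*(b) If $U\subseteq U'$, then $X(U)\subseteq X(U')$.*

*(c) If every route contained in $U\cup U'$ is contained in $U$ or in $U'$, then $X(U)\cap X(U')=X(U\cap U')$.*

*(d) Let $I=\langle i,j\rangle$ with $i\ne j$, and let $I^\circ=I\setminus\{i,j\}$. Ignoring arc directions, there is a path from $i$ to $j$ with all its nodes in $X(I)\setminus X(I^\circ)$.*

**Proof.** Call $X$ *closed* if no arc leaves it. Let $Q$ be 0 on $U$ and 1 elsewhere, so that $\Phi(Q)=e(N)-e(U)$. If $X$ is closed and $X\cap N=U$, the indicator vector of $V\setminus X$ is feasible in (1). Hence

$$c(V\setminus X)\ge e(N)-e(U). \tag{2}$$

Let $q$ attain (1). The sets $X_\tau=\{v:q_v\le\tau\}$ are closed, and

$$e(N)-e(U)=\int_0^\infty c(V\setminus X_\tau)\,d\tau .$$

For $\tau\ge1$ the set $X_\tau$ contains $N$, so the integrand is nonnegative by (2). For $0\le\tau<1$ we have $X_\tau\cap N=U$. Equality therefore holds in (2) for some $X_\tau$.

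Thus the largest cost of a closed set with terminal set $U$ is $e(U)+c_0$, where $c_0=c(V)-e(N)$. Call the maximizers *optimal for $U$*.

Suppose that $U,U'$ satisfy the hypothesis of (c). Then

$$e(U)+e(U')=e(U\cup U')+e(U\cap U').$$

If $X$ and $X'$ are optimal for $U$ and $U'$, their union and intersection are closed and have total cost $c(X)+c(X')$. So they are optimal for $U\cup U'$ and $U\cap U'$, respectively.

Taking $U=U'$ shows that there is a largest optimal set for $U$. We call it $X(U)$, and (a) holds. Taking $U\subseteq U'$ gives (b). In (c), optimality of the intersection gives $X(U)\cap X(U')\subseteq X(U\cap U')$, and (b) gives the reverse inclusion.

If (d) fails, then $X(I)\setminus X(I^\circ)$ splits into sets $Y\ni i$ and $Y'\ni j$ with no arcs between them. Both $X(I^\circ)\cup Y$ and $X(I^\circ)\cup Y'$ are closed, and their costs sum to $c(X(I))+c(X(I^\circ))$. Therefore

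$$e(I\setminus\{j\})+e(I\setminus\{i\})\ge e(I)+e(I^\circ).$$

But the right side exceeds the left by $H_{ij}>0$. ∎

The next lemma shows that unrelated branches of the tree need separate parts of the network, however long a route they share downstream. For a facility $a$, fix a route $P_a=\langle l,a\rangle$ with $t_a$ facilities, and define

$$
Y_{aj}=X(\langle l,j\rangle)\setminus X(\langle l,j\rangle\setminus P_a)\quad\text{for } j\in\langle a,1\rangle,
\qquad Z_a=\bigcup_{j\in\langle a,1\rangle}Y_{aj}.
$$

**Lemma 2 (Private Nodes).** *For every facility $a$ we have $|Z_a|\ge d_a$. If $a$ and $a'$ are distinct members of an antichain, then $Z_a\cap Z_{a'}=\emptyset$.*

**Proof.** By Lemma 1(a) and (b), $c(Y_{aj})$ is the total holding cost of the routes in $\langle l,j\rangle$ that start in $P_a$. The cost therefore increases strictly at each of the $d_a$ steps of the sequence

$$\emptyset,\ Y_{aa},\ Y_{a,s(a)},\ \dots,\ Y_{a1}.$$

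At each step, a node of positive cost enters or a node of negative cost leaves. The sequence is the difference of two increasing sequences of sets, so a node enters at most once and leaves at most once. Its sign allows it to account for only one step. Hence $|Z_a|\ge d_a$.

Now suppose that $v\in Y_{aj}\cap Y_{a'j'}$, and write $P_{a'}=\langle l',a'\rangle$. If $j$ and $j'$ lie on a common route, assume by symmetry that $j\in\langle j',1\rangle$, and put $J=\langle l',j\rangle$. Otherwise put $J=\langle l',j'\rangle$. Let $I=\langle l,j\rangle$. By Lemma 1(b), $v\in X(I)\cap X(J)$.

The routes $I$ and $J$ either end at the same facility or lie in disjoint subtrees. In both cases, every route in $I\cup J$ lies in $I$ or in $J$. Lemma 1(c) gives $v\in X(I\cap J)$.

The route $J$ avoids $P_a$, since otherwise $a$ and $a'$ would both lie on $\langle l',1\rangle$. So $v\in X(I\setminus P_a)$, which contradicts $v\in Y_{aj}$. ∎

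To obtain the logarithmic factors we count the paths of Lemma 1(d). In Lemmas 3–5 we work along one route and refer to its facilities by their positions $1,2,\dots$ in the direction of flow. Write $X[i,j]=X(\{i,\dots,j\})$, which means $X(\emptyset)$ when $i>j$.

A *cell* is a pair $(i,j)$ with $i<j$, and its *length* is $j-i$. For each cell, fix a simple path $\Pi_{ij}$ from terminal $i$ to terminal $j$ inside

$$X[i,j]\setminus X[i+1,j-1].$$

Its only terminals are its two ends.

A *staircase* is a set of cells that is totally ordered by the componentwise order. If $i<i'<j'<j$, then $\Pi_{i'j'}\subseteq X[i+1,j-1]$, so $\Pi_{i'j'}$ and $\Pi_{ij}$ are disjoint. Consequently, *the cells whose paths contain a given node form a staircase.*

**Lemma 3 (Staircases).** *Call a cell of a staircase rising if it is longer than all earlier cells. If the first coordinates of the cells differ by at most $\sigma$, then at most $2\sigma$ cells are not rising.*

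**Proof.** List the cells in order as $(i_k,j_k)$, with lengths $\lambda_k$. Put

$$g_k=\max_{k'\le k}\lambda_{k'}-\lambda_k .$$

Then $g_1=0$ and $g_k\ge0$. The sum $i_k+j_k$ increases strictly, so $\lambda_k-\lambda_{k-1}\ge1-2(i_k-i_{k-1})$.

If cell $k$ is not rising, the running maximum is unchanged, and $g_k-g_{k-1}\le2(i_k-i_{k-1})-1$. If it is rising, then $g_k=0$, and $g_k-g_{k-1}\le 2(i_k-i_{k-1})$. Summing over $k\ge2$ proves the claim. ∎

We also use a simple count. In a subcubic network, for any node $u$ and any $\rho\ge0$,

$$
\text{at most } 6\cdot2^{\rho}\text{ nodes are joined to } u \text{ by a path with at most } \rho \text{ interior nodes.} \tag{3}
$$

The count includes $u$ itself.

**Lemma 4 (One Branch).** *In a subcubic formulation, $|Z_a|=\Omega(d_a\log 2t_a)$ for every facility $a$.*

**Proof.** Put $t=t_a$ and $b=d_a-1$. The set $Z_a$ contains the $t$ terminals of $P_a$, which settles the case $b=0$. Assume that $b\ge1$.

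Work along the route from the start of $P_a$ to the end facility. Consider the $tb$ cells $(i,j)$ with $i\le t<j\le t+b$.

For such a cell, let $w$ be the first node of $\Pi_{ij}$ that lies in $X[t+1,j]$. It exists and differs from terminal $i$. All earlier nodes of the path lie in $X[1,j]\setminus X[t+1,j]\subseteq Z_a$. Moreover $w\notin X[t+1,j-1]$, so $w$ determines $j$.

For $v\in Z_a$, take the staircase of those cells for which $v$ occurs on the path before $w$. Say that a cell is *rising at $v$* if it is rising in this staircase. By Lemma 3, at most $2t$ cells of the staircase are not rising.

At a terminal $i\le t$, all cells have first coordinate $i$, so all are rising. Hence each path has a last node $u$ before $w$ at which its cell is rising.

The pair $(u,w)$ determines the cell. Indeed, $w$ determines $j$. Of two cells with the same $j$, the later one is shorter, so they cannot both be rising at $u$.

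Let $\nu_{ij}$ be the number of nodes strictly between $u$ and $w$. The cell is not rising at any of them, so

$$\sum_{(i,j)}\nu_{ij}\le2t\,|Z_a| .$$

By (3), at most $6\sqrt t\,|Z_a|$ cells have $\nu_{ij}\le\frac12\log t$. If $|Z_a|<b\sqrt t/12$, these are at most half of the cells, and the displayed inequality gives $|Z_a|\ge(b\log t)/8$. In either case $|Z_a|=\Omega(b\log t)$. Together with $|Z_a|\ge d_a$, this proves the lemma. ∎

For a series system, Lemma 4 gives only $\Omega(n\log n)$. To gain another logarithm we count cells of all lengths together, weighting each by the reciprocal of its length.

**Lemma 5 (Series Systems).** *In a subcubic formulation, let $P$ be a route with $\ell$ facilities. Then $Z=X(P)\setminus X(\emptyset)$ has $\Omega(\ell\log^2 2\ell)$ nodes.*

**Proof.** Since $|Z|\ge\ell$, we may assume that $\ell$ exceeds a large constant. We may also assume that $|Z|\le\ell^{5/4}$. Consider all cells of $P$. Their paths lie in $Z$.

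Let $\mathcal F_v$ be the staircase of cells whose paths contain $v$. Any two cells $(i,j),(i',j')\in\mathcal F_v$ satisfy

$$i'\le j+1. \tag{4}$$

Otherwise a facility would separate the two routes, and Lemma 1(c) would put $v$ in $X(\emptyset)$.

For each nonempty $\mathcal F_v$, choose a shortest cell $(i_0,j_0)$, of length $\sigma\ge1$. The *upper half* of $\mathcal F_v$ consists of this cell and the later ones. The *lower half* consists of this cell and the earlier ones. We call a cell of $\mathcal F_v$

1. *rising at $v$* if it is in the upper half and is longer than all earlier cells of that half;
2. *falling at $v$* if it is in the lower half and is longer than all later cells of that half;
3. *exceptional at $v$* if it is neither rising nor falling.

By (4), first coordinates in the upper half lie in $[i_0,j_0+1]$, and second coordinates in the lower half lie in $[i_0-1,j_0]$. Apply Lemma 3 to the upper half, and to the lower half after the reflection $(i,j)\mapsto(-j,-i)$. At most $4(\sigma+1)\le8\sigma$ cells are exceptional at $v$. Each has length at least $\sigma$, so

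$$\sum_{(i,j)\text{ exceptional at }v}\frac1{j-i}\le8. \tag{5}$$

The staircase of terminal $i$ is

$$(1,i),\dots,(i-1,i),(i,i+1),\dots,(i,\ell).$$

Hence a cell $(i,j)$ of length at least 2 is rising at terminal $i$ and falling at terminal $j$. On $\Pi_{ij}$, let $u$ be the last node at which the cell is rising. Let $w$ be the first node, at or after $u$, at which it is falling. Let $\nu_{ij}$ count the nodes strictly between $u$ and $w$. The cell is exceptional at all of them, so (5) gives

$$\sum_{j-i\ge2}\frac{\nu_{ij}}{j-i}\le8|Z|. \tag{6}$$

Again $(u,w)$ determines the cell. If two cells are both rising at $u$, the later one is strictly longer. If both are falling at $w$, the later one is strictly shorter. The order is the same componentwise order at both nodes, so these two conditions cannot hold together.

By (3), at most $6\ell^{1/4}|Z|\le6\ell^{3/2}$ cells have $\nu_{ij}\le\frac14\log\ell$.

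Now restrict attention to lengths between $\sqrt\ell$ and $\ell/2$, and give each cell the weight $1/(j-i)$. There are at least $\ell/2$ cells of each such length, so their total weight is $\Omega(\ell\log\ell)$. Those with $\nu_{ij}\le\frac14\log\ell$ have total weight at most $6\ell^{3/2}/\sqrt\ell=6\ell$. The remaining cells contribute $\Omega(\ell\log^2\ell)$ to the left side of (6). ∎

We pass to general trees by the standard decomposition into longest paths. Join each facility other than a leaf to one predecessor of greatest height. This partitions $N$ into $|L|$ routes, which we call *lines*. The facilities of a line with $\ell$ members have heights $1,\dots,\ell$.

**Theorem 1 (Lower Bounds).** *For any assembly tree and any positive route holding costs, every network formulation has*

*(a) at least $\sum_{l\in L}d_l$ nodes;*

*(b) size $\Omega\big(\sum_{a\in S}d_a\log2t_a\big)$ for every antichain $S$;*

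*(c) size $\Omega\big(\sum_{i\in N}\log^2 2t_i\big)$.*

*The implied constants are absolute. If every facility other than a leaf has at least two predecessors, the number of nodes exceeds $|R|/2$.*

**Proof.** The leaves form an antichain, so Lemma 2 gives (a). For (b), pass to a subcubic formulation and combine Lemmas 2 and 4.

For (c), again use a subcubic formulation. Delete the most downstream facility of each line. No arc of $G$ joins two different shortened lines. By Lemma 1(c), the sets $X(P)\setminus X(\emptyset)$ for the shortened lines $P$ are pairwise disjoint. By Lemma 5, a line with $\ell\ge2$ facilities contributes $\Omega(\ell\log^2 2\ell)$ nodes. Lines with one facility contribute at most $n\le|V|$ to the sum in (c). This proves (c).

For the last claim, let $T_j$ consist of $j$ and all facilities upstream of it. Then $|R|=\sum_j|T_j|$ and $\sum_{l\in L}d_l=\sum_j|T_j\cap L|$. The hypothesis gives $|T_j|\le2|T_j\cap L|-1$, so the claim follows from (a). ∎

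We now show that little more can be proved for bounded product costs.

A *comparator* takes two numbers and outputs their minimum and maximum. Batcher's odd–even network [2] (1968) merges two sorted lists of any lengths, as follows (Knuth [6] (1998), Section 5.3.4).

1. If one list is empty, no comparator is needed. If both have one element, use one comparator.
2. Otherwise, recursively merge the odd-numbered elements of both lists into $v_1\le v_2\le\cdots$, and the even-numbered elements into $w_1\le w_2\le\cdots$.
3. Form the list $v_1,w_1,v_2,w_2,\dots$, with any remaining $v$'s at the end. Apply a comparator to each pair $(w_k,v_{k+1})$ that exists. The resulting list is sorted.

Goemans [3] relaxes a comparator to order constraints together with an equation that preserves the sum of its two values. Such an equation is not available in (1). We show that in Batcher's merge it can be replaced by a fixed multiplier in the objective.

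**Lemma 6 (Merging).** *For $a,b\ge1$ there is a network of size $O((a+b)\log2a)$ with input nodes $x_1,\dots,x_a,y_1,\dots,y_b$ and the following property. If the inputs are fixed at values $0\le x_1\le\dots\le x_a$ and $0\le y_1\le\dots\le y_b$, then its minimum cost is $\sum_{p,r}\max(x_p,y_r)$.*

**Proof.** We use the same symbol for a node and its variable. Each recursive call of Batcher's merge acts on the elements with indices $\alpha,\alpha+\kappa,\alpha+2\kappa,\dots$ in both lists, where $\kappa$ is a power of two and $1\le\alpha\le\kappa$. Each comparator created directly by this call produces two consecutive outputs of the call, say outputs $k$ and $k+1$. Give that comparator the multiplier

$$\gamma=2\alpha+(k-1)\kappa .$$

Create one node for each wire. For a comparator with inputs $u',v'$, upper output $u$ and lower output $v$, impose

$$u\ge u',\qquad u\ge v',\qquad u'\ge v,\qquad v'\ge v .$$

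Let $z_1,\dots,z_{a+b}$ be the final outputs. The node costs are the coefficients of

$$
C=\sum_k kz_k-\sum_p px_p-\sum_r ry_r+\sum_{\text{comparators}}\gamma\,(u'+v'-u-v).
$$

Fix sorted inputs. Rank all $a+b$ of them in increasing order, breaking ties consistently with the order of each list. Run the true merge, and let $\operatorname{rk}(w)$ be the rank of the element carried by wire $w$.

Suppose that output $k$ of call $(\kappa,\alpha)$ carries $x_{\alpha+p\kappa}$, and that exactly $r$ of the call's $y$'s precede it. Then $k=p+r+1$. The number of $y$'s in the whole list that precede it is at least $\alpha+(r-1)\kappa$ and less than $\alpha+r\kappa$. For $r=0$, the first bound holds because $\alpha\le\kappa$. Its rank therefore lies in

$$\big[\,2\alpha+(k-2)\kappa,\ \ 2\alpha+(k-1)\kappa\,\big).$$

By symmetry, the same holds if the output carries a $y$. Hence every comparator satisfies

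$$\operatorname{rk}(v)<\gamma\le\operatorname{rk}(u).$$

Name the inputs of each comparator so that $\operatorname{rk}(u')=\operatorname{rk}(u)$ and $\operatorname{rk}(v')=\operatorname{rk}(v)$. Counting the elements of the other list that precede each input gives

$$\sum_p(\operatorname{rk}(x_p)-p)\,x_p+\sum_r(\operatorname{rk}(y_r)-r)\,y_r=\sum_{p,r}\max(x_p,y_r).$$

Also $\operatorname{rk}(z_k)=k$. Telescope the rank-weighted sum of the wire variables through the comparators. For arbitrary values of the non-input variables, this yields

$$
C-\sum_{p,r}\max(x_p,y_r)=\sum_{\text{comparators}}\Big[(\operatorname{rk}(u)-\gamma)(u-u')+(\gamma-\operatorname{rk}(v))(v'-v)\Big].
$$

Every term on the right is nonnegative at a feasible point, and all terms vanish at the values of the true merge. The minimum is therefore as claimed.

It remains to bound the size. Only values $\kappa<2\max(a,b)$ occur. For each of them, at most $\min(\kappa,a)$ calls contain an $x$, and each creates $O((a+b)/\kappa)$ comparators directly. Summing over powers of two gives $O((a+b)\log2a)$. ∎

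Define

$$F(G)=\sum_{i\in N}\Big(\frac{d_i}{t_i}+\log^2 2t_i\Big).$$

For comparison, the route network of [11] has $\sum_i d_i$ nodes.

**Theorem 2 (Construction).** *Every assembly system with $B$-bit product costs has a network formulation of size $O(B^2F(G))$.*

**Proof.** Let $i_1,\dots,i_a$ be consecutive facilities going upstream, and let $j_1=s(i_1),j_2,\dots,j_b$ be consecutive facilities going downstream. We first build a *block* that represents the costs of the $ab$ routes $\langle i_p,j_r\rangle$.

Introduce nodes with the constraints

$$x_1\le\dots\le x_a,\quad x_p\ge Q_{i_p},\qquad y_1\le\dots\le y_b,\quad y_r\ge Q_{j_r}.$$

For each pair of bit positions $0\le\beta,\beta'<B$, take the $x_p$ for which bit $\beta$ of $h_{i_p}$ is 1, and the $y_r$ for which bit $\beta'$ of $\delta_{j_r}$ is 1. If both lists are nonempty, attach the network of Lemma 6 to them and multiply its costs by $2^{\beta+\beta'}$.

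For fixed $x$ and $y$, the minimum total cost is

$$\sum_{p,r}h_{i_p}\delta_{j_r}\max(x_p,y_r).$$

This is nondecreasing in $x$ and $y$. It is least when $x_p=\max_{k\le p}Q_{i_k}$ and $y_r=\max_{k\le r}Q_{j_k}$, and it then equals the cost of the $ab$ routes. The block has size $O(B^2(a+b)\log2a)$.

The whole network is assembled by applying three steps to each line $P$. Suppose that $P$ has $\ell$ facilities and that $b$ further facilities lie downstream of it.

1. Give each terminal $i\in P$ the cost $H_{ii}$.
2. If $\ell\ge2$, cut $P$ at its middle arc. Use one block for the routes within $P$ that cross this arc, and repeat on the two halves. The total size is $O(B^2\ell\log^2 2\ell)$.
3. If $b\ge1$, use one block for the routes that start in $P$ and end beyond it. Its size is $O(B^2(\ell+b)\log2\ell)$.

Each route is represented exactly once. Blocks share only terminals, so their minima add, and (1) holds.

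The heights in $P$ are $1,\dots,\ell$, and all depths in $P$ exceed $b$. Hence

$$\ell\log^2 2\ell=O\Big(\sum_{i\in P}\log^2 2t_i\Big),\qquad b\log2\ell=O\Big(\sum_{i\in P}\frac{d_i}{t_i}\Big).$$

Summing over the lines proves the theorem. ∎

The construction uses negative node costs and a restriction on the data. Without either one, it may be impossible to save even one node over the route network.

1. Suppose that all $c_v\ge0$. Then (1) is minimized by setting each $q_v$ to the largest $Q_i$ over the terminals reachable from $v$, or to 0 if there are none. The functions $\max_{i\in S}Q_i$, for distinct nonempty sets $S$, are linearly independent. So every route needs its own node, and $|V|\ge|R|$.

2. For arbitrary node costs, Lemma 1(a) shows that each $H_{ij}$ is an integer combination of the $c_v$. If the $H_{ij}$ are linearly independent over the rationals, it follows that $|V|\ge|R|$. This happens for $H_{ij}=h_i\delta_j$ with algebraically independent real factors. The argument is a rank argument of the kind used in [5] and [7].

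**Theorem 3 (Smallest Size).** *For bounded product costs, let $M(G)$ be the smallest size of a network formulation. With constants depending only on $B$, the following hold.*

*(a) For every tree, $M(G)=O(F(G))$ and $M(G)=\Omega(F(G)/\log\log4D)$.*

*(b) For a series system, $M(G)=\Theta(n\log^2 n)$.*

*(c) Let $2\le D\le n\le mD$ and $m\le n/2$. Over trees with at most $n$ facilities, at most $m$ leaves and depth at most $D$, the largest value of $M(G)$ is*

$$\Theta\Big(mD\log\frac nm+n\log^2D\Big).$$

**Proof.** (a) The upper bound is Theorem 2. For the lower bound, Theorem 1(c) accounts for the terms $\log^2 2t_i$.

Let $\Lambda_t$ be the sum of the depths of the facilities of height $t$. These facilities form an antichain, so Theorem 1(b) gives $\Lambda_t\log2t=O(M(G))$. Each facility of height $t+1$ has its own deeper predecessor of height $t$, so $\Lambda_t$ is nonincreasing. With $\tau_k=2^{2^k-1}$ for $k\ge0$, we obtain

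$$
\sum_{\tau_k\le t<\tau_{k+1}}\frac{\Lambda_t}{t}\le\Lambda_{\tau_k}\log\tau_{k+1}\le2\Lambda_{\tau_k}\log2\tau_k=O(M(G)).
$$

The heights $1,\dots,D$ are covered by $O(\log\log4D)$ such ranges. Hence $\sum_i d_i/t_i=O(M(G)\log\log4D)$.

(b) In a series system, $\sum_i d_i/t_i=O(n\log n)$ and $\sum_i\log^2 2t_i=\Theta(n\log^2n)$. Apply Theorems 1(c) and 2.

(c) A line with $\ell$ facilities contributes at most $D(1+\ln\ell)$ to $\sum_i d_i/t_i$. There are at most $m$ lines, with at most $n$ facilities in all. By concavity, the sum is at most $mD(1+\ln(n/m))$. Theorem 2 now gives the upper bound.

For the lower bound, consider two trees that obey the three limits. In the first, $m$ chains of $\lfloor n/(2m)\rfloor$ facilities feed the upstream end of a chain of $\lfloor D/2\rfloor$ facilities. Theorem 1(b), applied to the last facilities of the $m$ chains, gives $\Omega(mD\log(n/m))$.

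In the second, $\lfloor n/D\rfloor$ chains of $D-1$ facilities feed the end facility. Theorem 1(c) gives $\Omega(n\log^2D)$. The larger of the two bounds is at least half their sum. ∎

We do not know whether the factor $\log\log4D$ in part (a) can be removed.

**Example.** Let $2\le D\le n$, and let $n-D+1$ leaves feed the upstream end of a chain of $D-1$ facilities. By Theorem 1(a), for any positive route holding costs, every network formulation has at least

$$(n-D+1)D$$

nodes. The product network $G(N_2,A_2)$ of [11] has $nD$ nodes, so its node count is optimal to a factor $1+o(1)$ when $D=o(n)$. For $D=\lceil n/2\rceil$, the lower bound is at least $n^2/4$.

The table compares four families with bounded product costs. The entries in its last column follow from Theorems 1 and 2.

| System | Size of the route network of [11] | Smallest size |
|---|---|---|
| Complete binary tree | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
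| $n/2$ leaves feeding a chain of $n/2$ facilities | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $k$ chains of $k$ facilities feeding a chain of $k^2$, with $n=2k^2$ | $\Theta(n^2)$ | $\Theta(n^{3/2}\log n)$ |
| Series system | $\Theta(n^2)$ | $\Theta(n\log^2 n)$ |

**References**

[1] D. Atkins, M. Queyranne and D. Sun. Lot sizing policies for finite production rate assembly systems. *Operations Research* 40 (1992), 126–141.

[2] K. E. Batcher. Sorting networks and their applications. *Proceedings of the AFIPS Spring Joint Computer Conference* 32 (1968), 307–314.

[3] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming* 153 (2015), 5–11.

[4] Z. He, J. Li and M. Wahlström. Near-linear-time, optimal vertex cut sparsifiers in directed acyclic graphs. arXiv:2011.13485 (2020).

[5] A. Khan, P. Raghavendra, P. Tetali and L. A. Végh. On mimicking networks representing minimum terminal cuts. arXiv:1207.6371 (2012).

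[6] D. E. Knuth. *The Art of Computer Programming, Volume 3: Sorting and Searching*, second edition. Addison-Wesley, 1998.

[7] R. Krauthgamer and I. Rika. Mimicking networks and succinct representations of terminal cuts. arXiv:1207.6246 (2012).

[8] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science* 22 (1976), 1268–1272.

[9] N. Pippenger and L. G. Valiant. Shifting graphs and their applications. *Journal of the ACM* 23 (1976), 423–432.

[10] R. O. Roundy. Computing nested reorder intervals for multi-item distribution systems. *Operations Research* 38 (1990), 37–52.

[11] R. O. Roundy and D. Sun. An improved algorithm for finding optimal lot sizing policies for finite production rate assembly systems. *Operations Research* 42 (1994), 562–565. Also Technical Report 949, College of Engineering, Cornell University.

[12] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26 (1978), 305–321.
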